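# ON THE SAMPLE SIZE FOR OPTIMAL DISCRIMINATION BETWEEN LIPSCHITZ IMAGES OF GAUSSIAN VECTORS OBSERVED IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let each of two classes produce observations $Y=\varphi(Z)+\sigma\xi$ in $R^d$. Here $Z$ and $\xi$ are independent standard normal vectors, $Z$ has any dimension, and $\varphi$ is an unknown $L$-Lipschitz map depending on the class, with $L\ge\sigma$ known. We show that
$$\exp\big(C(L/\sigma)^2\log^{11}(dL/(\sigma\varepsilon))\big)$$
samples per class suffice to estimate both densities within $\varepsilon$ in total variation, and to come within $\varepsilon$ of the Bayes error. For $L/\sigma\le d^{1/10}$ and large $d$, at least $\exp(c(L/\sigma)^2\log^2 d)$ samples are necessary. At a fixed signal-to-noise ratio the sample size is therefore quasi-polynomial in $d$. The estimator is an exhaustive search.

The proof rests on a theorem about moments. If the Poincaré constant of a signal is smaller than the noise variance by a polylogarithmic factor, its first $O(\log d)$ moments determine the noisy law to small error, among all such signals. At a sufficiently large constant $L/\sigma$, on the other hand, moments of order proportional to $d$ can fail completely, even for finitely dependent classes.

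## CONTENTS

I. Introduction
II. The Cancellation of Cumulants
III. The Moment Discriminant
IV. General Lipschitz Classes
V. The Lower Bounds

## I. INTRODUCTION

An observed vector $Y$ in $R^d$ comes from one of two classes $\omega_1,\omega_2$, with known probabilities $\pi_1,\pi_2$ and unknown densities $p_1,p_2$. The Bayes rule selects the larger of the numbers $\pi_ip_i(Y)$. If densities $q_1,q_2$ are used instead, the probability of error increases by at most
$$2\pi_1\,TV(p_1,q_1)+2\pi_2\,TV(p_2,q_2),\tag{1}$$
where $TV$ is total variation distance.

Jones [1] took the view that densities of unknown form require about $2^d$ samples, so that in practice one must work with moments of low order. He built discriminants from such moments. For finitely dependent features he compared their error with the Bayes error of an independent subsequence. This leaves two questions. When do low order moments determine the Bayes rule for the whole vector? When they do not, must the sample size be exponential?

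We study these questions for a signal observed in normal noise.

**Def. 1:** $\mathcal G_d(L)$ is the set of laws of $\varphi(Z)$, where $Z$ is standard normal in some $R^m$ and $\varphi:R^m\to R^d$ is $L$-Lipschitz for the Euclidean norms. For any law $P$ we write $P^*=P*N(0,I)$.

The noise variance is taken to be 1. For variance $\sigma^2$, replace $L$ by $L/\sigma$.

The family $\mathcal G_d(L)$ is nonparametric. It contains the output of every $L$-Lipschitz generative network with normal input, of any width and depth. It contains every density $e^{-V}$ with $\nabla^2V\succeq L^{-2}I$ [2]. It also contains finitely dependent vectors: if each coordinate is a 1-Lipschitz function of several independent standard normal vectors, and each of these enters at most $\Delta$ coordinates, we may take $L=\sqrt\Delta$.

General error bounds for unknown generators deteriorate exponentially with the latent dimension, unless further structure is assumed [3, 4]. The bounds for the smoothed empirical measure are exponential in $d$ [5]. The closest work we know is that of Baliga [6]. He assumes a bounded Hessian of the log-density, and a bounded posterior covariance for every noise level and every observation. He shows that equal moments through order $k$ then give relative entropy $O(d/k)$, and that the score at a fixed noise level requires $\exp(\Theta(\log^2d))$ samples. He also shows that smoothness and subgaussian tails alone allow exponential sample complexity. We assume nothing about Hessians or posterior laws, and our signals may be singular.

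Sections II and III prove that $k\ge\max(3,\log(d/\varepsilon))$ moments determine $P^*$ within $\varepsilon$, among all laws with Poincaré constant at most $ck^{-8}$ (Theorem 1). The idea is to construct an independent random vector which cancels the cumulants of $P$. Section IV applies this conditionally on most of $Z$, and obtains the sample bound for all of $\mathcal G_d(L)$ (Theorem 2). Section V shows that for $1\le L\le d^{1/10}$ the exponent is correct up to logarithmic factors (Theorem 3). It also shows that low order moments of the observations could not have given this bound (Theorem 4).

Throughout, $d\ge2$, and $c,C$ denote positive absolute constants. The Euclidean norm of a tensor $T$ is $|T|$. For a tensor of order at least two, $\|T\|$ is the largest operator norm among the matrices obtained by splitting its indices into two nonempty groups. Thus $|T|\le\sqrt d\,\|T\|$. For random tensors, $\|\cdot\|_p$ is the $L^p$ norm of the Euclidean norm. The $n$th cumulant tensor is $\kappa_n$, the $n$th Hermite tensor is $H_n$, and
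$$O_\rho g(z)=E\,g(\rho z+\sqrt{1-\rho^2}\,Z).$$

We use Gaussian concentration, the Gaussian Poincaré inequality, and the following standard facts [7, 8].

(a) $O_\rho$ contracts every $L^p$ and multiplies Hermite components of degree $n$ by $\rho^n$. By Bessel's inequality, $|\nabla O_\rho g|^2\le\frac{\rho^2}{1-\rho^2}O_\rho|g|^2$, also for tensor-valued $g$.

(b) A polynomial of degree $n$ in $Z$ satisfies $\|g\|_q\le q^{n/2}\|g\|_2$ for $q\ge2$. If standard normal vectors $Z,Z'$ are jointly normal with cross-covariance $rI$, then $Ef(Z)f(Z')\le\|f\|_{1+|r|}^2$.

(c) The expectation of a product of Hermite tensors in $Z$ is the sum over all pairings of their indices with no pair inside one factor. Their joint cumulant is the sum over the connected pairings.

## II. THE CANCELLATION OF CUMULANTS

**Def. 2:** A law $P$ is called $\ell$-Poincaré if $\mathrm{Var}\,f(X)\le\ell^2E|\nabla f(X)|^2$ for $X\sim P$ and all locally Lipschitz $f$.

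Such a law has a finite cumulant generating function $K$ near the origin [8]. Every member of $\mathcal G_d(\ell)$ is $\ell$-Poincaré.

**Lemma 1:** If $P$ is $\ell$-Poincaré, then $\|\kappa_n(P)\|\le n!\,(3\ell)^n$ for $n\ge2$.

Proof: Let $A_a(x)$ be the $a$th derivative tensor of $e^{\theta\cdot x-K(\theta)}$ at $\theta=0$. Then $EA_a(X)=0$ for $a\ge1$. For a symmetric tensor $W$ with slices $W_i$ we have $\partial_i\langle W,A_a\rangle=a\langle W_i,A_{a-1}\rangle$. Repeated use of the Poincaré inequality gives
$$\|\langle W,A_a(X)\rangle\|_2\le a!\,\ell^a|W|.$$
Hence the matrix $C_{ab}=E[A_a\otimes A_b]/(a!\,b!)$ has operator norm at most $\ell^{a+b}$. Moreover
$$K(\theta+\theta')-K(\theta)-K(\theta')=\log\Big(1+\sum_{a,b\ge1}\langle C_{ab},\theta^{\otimes a}\otimes\theta'^{\otimes b}\rangle\Big).$$

The term of bidegree $(a,b)$ on the left has coefficient $\kappa_{a+b}/(a!\,b!)$. Expand the logarithm on the right. Operator norms multiply under tensor products, and do not increase when rows and columns are separately symmetrized. So this coefficient, as a matrix, has norm at most $\ell^{a+b}$ times the coefficient of $s^at^b$ in
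$$-\log\Big(1-\frac{st}{(1-s)(1-t)}\Big).$$
This series has nonnegative coefficients, and its value at $s=t=1/3$ is less than 1. ∎

The next bound uses the ordering argument of Mingo and Speicher [9].

**Lemma 2:** Let tensors $T^1,\dots,T^n$ be contracted along edges joining distinct tensors, and divide the free indices into inputs and outputs. Suppose each $T^i$ has an input or an edge to an earlier tensor, and also has an output or an edge to a later tensor. Then the resulting matrix has operator norm at most $\prod\|T^i\|$.

In particular, a connected network of at least two tensors, each with one free index, defines a tensor $T$ with $\|T\|\le\prod\|T^i\|$.

Proof: Regard $T^i$ as a map from its inputs and earlier edges to its outputs and later edges. The matrix is the composition of these maps, each tensored with an identity.

For the second assertion, a split of the free indices divides the tensors into input and output vertices. List the input vertices first, by decreasing distance from the set of output vertices. Then list the output vertices, by increasing distance from the set of input vertices. Every input vertex has a later neighbor and every output vertex has an earlier one. ∎

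For the rest of this section and the next, fix an integer $k\ge\max(3,\log d)$ and put
$$q=2k+2,\qquad\delta=\tfrac12k^{-7/2}.$$
We now realize prescribed small cumulants by a polynomial in a normal vector, as the Cornish–Fisher expansion does formally on the line.

**Lemma 3:** Let $\lambda_2,\dots,\lambda_k$ be symmetric tensors of orders $2,\dots,k$, with $\|\lambda_n\|\le\frac12n!\,\delta^n$. Let $G$ be standard normal in $R^d$. There is a polynomial map $\psi:R^d\to R^d$ such that $R=\psi(G)$ has mean zero,
$$\kappa_2(R)=I+\lambda_2,\qquad\kappa_n(R)=\lambda_n\quad(3\le n\le k),$$
and
$$\big(E\|\nabla\psi(G)\|^q\big)^{1/q}\le2,\qquad\|R\|_q\le2\sqrt{qd}.\tag{2}$$

Proof: Consider symmetric tensors $T_j$ of order $j$ with $\|T_j\|\le\delta^j$, and let
$$\psi(G)=G+\sum_{j=2}^kT_j[H_{j-1}(G)],$$
where the brackets denote contraction. By (c), $\kappa_n(R)$ is a sum of connected networks with $n$ labelled vertices, each with one free index. A vertex is either some $T_j$ or an identity matrix coming from the term $G$.

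The only connected network with no $T$-vertex is $I$, for $n=2$. Those with one $T$-vertex are stars, and their sum is $n!\,T_n$. Call the sum of the remaining networks $\mathcal E_n(T)$. It is a symmetric tensor and a continuous function of $T$.

Let $n\le k$. Take a network with $t\ge2$ $T$-vertices and $e$ edges between them. Every identity vertex is a leaf attached to a $T$-vertex. Hence $t\le e+1$, and the orders of the $T$-vertices add up to $n+2e$. By Lemma 2 the network has norm at most $\delta^{n+2e}$.

For given $e$, such a network is specified by three choices:

- the number and orders of the $T$-vertices, in at most $\sum_{t\le e+1}k^t\le k^{3e}$ ways;
- the $e$ edges among at most $k^2$ indices, in at most $k^{4e}$ ways;
- the labels of the remaining $n$ indices, in $n!$ ways.

Therefore
$$\|\mathcal E_n(T)\|\le n!\,\delta^n\sum_{e\ge1}(k^7\delta^2)^e=\tfrac13n!\,\delta^n.$$
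The map $T\mapsto\big((\lambda_n-\mathcal E_n(T))/n!\big)_{n=2}^k$ thus sends our compact convex set of tensors into itself. By Brouwer's theorem it has a fixed point, and this gives the required cumulants.

It remains to prove (2). We have $\nabla\psi=I+\sum(j-1)N_j$, where $N_j=T_j[H_{j-2}(G)]$ is a symmetric matrix. By (c), $E\,\mathrm{tr}\,N_j^q$ is a sum of at most $(qk)^{q(j-2)/2}$ networks, each a cycle with chords. Cut one edge of the cycle and order the vertices along the resulting path. By Lemma 2 each network has absolute value at most $d\,\delta^{jq}$. Since $d^{1/q}\le2$ and $\sqrt{qk}\le2k$,
$$\big(E\|N_j\|^q\big)^{1/q}\le2\delta^2(2k\delta)^{j-2}.$$
As $2k\delta\le\frac12$, the sum with weights $j-1$ is at most $8\delta^2\le1$.

Finally, (b) gives $\|G\|_q\le\sqrt{qd}$ and
$$\|T_j[H_{j-1}(G)]\|_q\le q^{(j-1)/2}\sqrt{(j-1)!}\,|T_j|\le\sqrt d\,\delta\,(2k\delta)^{j-1}.$$
Summing over $j$ proves the second bound. ∎

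The following expansion uses higher order Stein kernels. Their construction is due to Fathi [10] under a Poincaré inequality, and to Nourdin and Peccati [11] for functions of normal vectors.

**Lemma 4:** Let $V$ have mean zero, and let $F$ be smooth with bounded derivatives. Then
$$\Big|E[V\cdot\nabla F(V)]-\sum_{n=2}^k\frac{\langle\kappa_n(V),E\nabla^nF(V)\rangle}{(n-1)!}\Big|\le\beta\,\sup|\nabla^{k+1}F|$$
in each of the following cases:

(i) $V$ is $\ell$-Poincaré, and $\beta=\sqrt d\,\ell^{k+1}$;

(ii) $V=aR$ with $a>0$ and $R$ as in Lemma 3, and $\beta=2\sqrt{qd}\,(2\pi)^ka^{k+1}$.

Proof: Put $\tau_0=V$. We shall find random tensors $\tau_j$ of order $j+1$, with $\|\tau_k\|_2\le\beta$, such that
$$E[(\tau_{j-1}-E\tau_{j-1})f(V)]=E\big[\tau_j[\nabla f(V)]\big]\tag{3}$$
for smooth $f$ whose derivatives grow at most polynomially. Iterating (3) gives
$$E[V\cdot\nabla F(V)]=\sum_{n=2}^k\langle E\tau_{n-1},E\nabla^nF(V)\rangle+E\langle\tau_k,\nabla^{k+1}F(V)\rangle.$$

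For polynomials $F$ of degree at most $k$ the expansion in the lemma is exact, by the identity $\nabla e^K=e^K\nabla K$. Comparing the two expansions in degrees $2,\dots,k$ in turn shows that the symmetrization of $E\tau_{n-1}$ is $\kappa_n/(n-1)!$. So only the construction remains.

(i) If $g$ is a centered square integrable scalar variable, the functional $\nabla f(V)\mapsto E[gf(V)]$ has $L^2$ norm at most $\ell\|g\|_2$. The Riesz theorem, applied to each component, gives (3) with $\|\tau_j\|_2\le\ell\|\tau_{j-1}\|_2$. Also $\|\tau_0\|_2\le\ell\sqrt d$.

(ii) By scaling take $a=1$. For a centered tensor-valued polynomial $g$ in $G$, put $v=\int_0^1\rho^{-1}\nabla O_\rho g\,d\rho$. Gaussian integration by parts gives
$$E[g\,f(\psi(G))]=E\big[v[\nabla(f\circ\psi)(G)]\big].$$
By (a), $\|v\|_p\le\frac\pi2\|g\|_p$ for $p\ge2$. Take $g=\tau_{j-1}-E\tau_{j-1}$, and obtain $\tau_j$ by applying $\nabla\psi$ to the last index of $v$. Hölder's inequality and (2) give
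$$\|\tau_j\|_{q/(j+1)}\le2\pi\,\|\tau_{j-1}\|_{q/j}.$$
Since $q/(k+1)=2$, the bound follows. ∎

## III. THE MOMENT DISCRIMINANT

**Theorem 1:** Let $k\ge\max(3,\log d)$ be an integer and let $\ell=1/(400k^4)$. If $P$ and $Q$ are $\ell$-Poincaré laws on $R^d$, then
$$TV(P^*,Q^*)\le\sqrt d\,e^{-k}+2\sum_{n=1}^k|\kappa_n(P)-\kappa_n(Q)|.$$

Proof: Write $D_n=\kappa_n(Q)-\kappa_n(P)$. Translating $Q$ by $-D_1$ changes $Q^*$ by at most $|D_1|/2$. We may therefore assume that both means are zero.

Put $a=1/(40\sqrt k)$ and $s=\sqrt{1-a^2}$, so that $\ell=a\delta/5$. By Lemma 1 the tensors $\lambda_n=-a^{-n}\kappa_n(P)$ satisfy
$$\|\lambda_n\|\le n!\,(3\delta/5)^n\le\tfrac12n!\,\delta^n\qquad(n\ge2).$$
Let $R$ be given by Lemma 3. Take $X\sim P$, $X'\sim Q$, $R$, and standard normal vectors $\xi,G'$, all independent. We claim that
$$TV\big(X'+aR+s\xi,\;N(0,I)\big)\le\tfrac12\sqrt d\,e^{-k}+2\sum_{n=2}^k|D_n|.\tag{4}$$

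Let $0\le f\le1$ and $F(x)=Ef(x+s\xi)$. Then $\nabla^nF(x)=s^{-n}E[f(x+s\xi)H_n(\xi)]$, and Bessel's inequality gives $|\nabla^nF|\le\sqrt{2^nn!}$. Put
$$U_t=t(X'+aR)+a\sqrt{1-t^2}\,G'.$$
Then $EF(U_0)=Ef(\xi)$ and $EF(U_1)=Ef(X'+aR+s\xi)$. Moreover
$$\frac d{dt}EF(U_t)=E[(X'+aR)\cdot\nabla F(U_t)]-a^2t\,E\Delta F(U_t).$$

Apply Lemma 4 once to $X'$ and once to $aR$, each time conditioning on the other variables. For $3\le n\le k$ their cumulants add up to $D_n$. For $n=2$ they add up to $D_2+a^2I$, and $a^2I$ cancels the Laplacian term. Thus
$$\frac d{dt}EF(U_t)=\sum_{n=2}^k\frac{t^{n-1}}{(n-1)!}\langle D_n,E\nabla^nF(U_t)\rangle+r_t.$$
Since $\sqrt q\,\ell\le\sqrt q\,a\le0.044$, the remainder satisfies
$$|r_t|\le q^{(k+1)/2}\sqrt d\,\big(\ell^{k+1}+2\sqrt q\,(2\pi)^ka^{k+1}\big)\le\sqrt d\,\big(0.044^{k+1}+0.088\sqrt q\;0.28^k\big)\le\tfrac12\sqrt d\,e^{-k}.$$
Integrating over $t$ and using $2^n/n!\le2$ proves (4).

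The bound (4) also holds with $X$ in place of $X'$, and then every $D_n$ vanishes. Now consider the single vector
$$X+X'+aR+s\xi.$$
By (4) for $X'$, its law is close to $P^*$. By (4) for $X$, its law is close to $Q^*$. Adding the two bounds completes the proof. ∎

This gives a discriminant computed from moments alone. Let $0<\varepsilon\le1$ and $k\ge\max(3,\log(d/\varepsilon))$, and suppose both signal laws are $\ell$-Poincaré for the above $\ell$. Choose any two $\ell$-Poincaré laws with the respective moments through order $k$, and use the Bayes rule for their noisy versions. By (1), its error is within $2\varepsilon$ of the true Bayes error.

## IV. GENERAL LIPSCHITZ CLASSES

When $L\ge1$ the signal is too strong for Theorem 1. However, it becomes weak once we condition on all but a small part of $Z$. Its conditional moments are then nearly polynomials of low degree in the conditioning variable.

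We first remove the dependence on the dimension of $Z$. The device is sampling by a random subspace, as in Klartag and Regev [12] and Ghazi, Kamath and Raghavendra [13].

**Lemma 5:** Let $L\ge1$ and $P\in\mathcal G_d(L)$. Suppose that $P=EP_Z$ for a measurable family of laws $P_z$, with $Z$ standard normal in $R^m$. Let $A$ be an $m\times w$ matrix of independent standard normal entries, and let $u$ be uniform on $\{\pm w^{-1/2}\}^w$. Then
$$E_A\,TV\big(P^*,\,E_uP^*_{Au}\big)\le CL\sqrt d\;w^{-1/4}.$$

Proof: Let $p(y|z)$ and $p(y)$ be the densities of $P_z^*$ and $P^*$. Put $f_y(z)=p(y|z)/p(y)$ and $b(y)=\frac12E|y-X|^2$, where $X\sim P$. We have $p(y|z)\le(2\pi)^{-d/2}$, while Jensen's inequality gives $p(y)\ge(2\pi)^{-d/2}e^{-b(y)}$. Thus $Ef_y(Z)=1$ and $f_y\le e^{b(y)}$.

Let $u'$ be an independent copy of $u$. Given both, $Au$ and $Au'$ are standard normal with correlation $r=u\cdot u'$. By (b),
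$$E_A\big(E_uf_y(Au)\big)^2\le E\|f_y\|_{1+|r|}^2\le Ee^{2b(y)|r|}.$$
The variable $\sqrt w\,r$ is subgaussian, so the right side is at most $1+Cb(y)/\sqrt w$ when $b(y)\le\sqrt w$. Hence
$$E_A|E_uf_y(Au)-1|\le C\sqrt{b(y)}\;w^{-1/4}.$$
This also holds when $b(y)>\sqrt w$, since the left side is at most 2. Integrate against $p$ and use $\int bp\le dL^2+d/2$. ∎

**Theorem 2:** Let $L\ge1$, $0<\varepsilon\le\frac12$, and
$$n\ge\exp\big(CL^2\log^{11}(dL/\varepsilon)\big).$$
There is an estimator $\hat P$, based on $n$ independent samples of $P^*$, such that
$$E\,TV(\hat P,P^*)\le\varepsilon\qquad\text{for every }P\in\mathcal G_d(L).$$
If the two classes have laws $P_1^*,P_2^*$ with $P_1,P_2\in\mathcal G_d(L)$, then $n$ samples from each give a discriminant whose expected error is within $2\varepsilon$ of the Bayes error.

Proof: It suffices to obtain accuracy $C\varepsilon$, since $\varepsilon$ may then be divided by a constant. Put
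$$B=10dL/\varepsilon,\qquad k=\lceil\log B\rceil,\qquad\ell=1/(400k^4),\qquad\eta=B^{-7k}.$$
Note that $3\le k\le B$. We first assume that $X=\varphi(Z)$ has $|EX|\le B$, and construct a finite list of laws, not depending on $\varphi$ or $m$, one of which is within $C\varepsilon$ of $P^*$. Gaussian concentration gives $\|X\|_{2k}\le B+2L\sqrt{2kd}\le B^2$.

*Step 1: from moments to laws.* Call $Q$ admissible if it is $\ell$-Poincaré and $\int|x|^k\,dQ\le B^{3k}$. Let $M(Q)$ list its moment tensors of orders $1,\dots,k$. This is a vector of dimension at most $B^{2k}$.

For $j\le k$, the cumulant $\kappa_j$ is a sum of at most $j^j$ tensor products of moments, with coefficients at most $(j-1)!$ in absolute value. The $i$th moment of an admissible law has norm at most $B^{3i}$. Changing one factor at a time shows that $\kappa_j$ is $B^{5k}$-Lipschitz as a function of $M$ on admissible laws. So for admissible $Q,Q'$, Theorem 1 gives
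$$TV(Q^*,Q'^*)\le\varepsilon+B^{6k}|M(Q)-M(Q')|.$$

Fix a finite family of admissible laws whose moment vectors are $\eta$-dense among those of all admissible laws. For any vector $\mu$, let $Q_\mu$ be a member whose moment vector is nearest to $\mu$. Then for every admissible $Q$,
$$TV(Q^*,Q_\mu^*)\le\varepsilon+B^{6k}\big(2|\mu-M(Q)|+\eta\big).\tag{5}$$

*Step 2: conditioning.* Let $\rho=\sqrt{1-\ell^2/L^2}$, and let $P_z$ be the law of $\varphi(\rho z+\sqrt{1-\rho^2}\,Z)$. Then $P=EP_Z$, and every $P_z$ is $\ell$-Poincaré. By Markov's inequality, $P_Z$ is admissible except with probability $B^{-k}\le\varepsilon$.

We have $M(P_z)=O_\rho\Phi(z)$, where $\Phi=(\varphi,\varphi^{\otimes2},\dots,\varphi^{\otimes k})$ and $\|\Phi\|_2\le B^{3k}$. Let $\tilde M$ be the Hermite expansion of $O_\rho\Phi$, truncated at degree
$$J=\lceil20L^2\ell^{-2}k\log B\rceil\le CL^2k^{10}.$$
Since $\rho^J\le B^{-10k}$, fact (a) gives
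$$\|M(P_Z)-\tilde M(Z)\|_2\le\eta,\qquad\|\tilde M(Z)\|_2\le B^{3k}.$$

*Step 3: counting.* Apply Lemma 5 with $w=\lceil B^4\rceil$. For every fixed $u$ the vector $Au$ is standard normal. Four uses of Markov's inequality therefore give one matrix $A$ for which
$$TV(P^*,E_uP_{Au}^*)\le C\varepsilon,\qquad\Pr\nolimits_u(P_{Au}\text{ is not admissible})\le5\varepsilon,$$
$$E_u|M(P_{Au})-\tilde M(Au)|\le5\eta,\qquad\big(E_u|\tilde M(Au)|^2\big)^{1/2}\le5B^{3k}.$$

The map $u\mapsto\tilde M(Au)$ is a polynomial of degree at most $J$ in $w$ variables. Such maps form a linear space of dimension at most $B^{2k}(w+1)^J$, which does not depend on $\varphi$, $m$ or $A$. Give this space the norm of $L^2(u)$, and take an $\eta$-net $\mathcal N$ of its ball of radius $5B^{3k}$. By the volume bound we may arrange that
$$\log|\mathcal N|\le B^{2k}(w+1)^J\log(15B^{10k})\le\exp(CL^2k^{11}).$$

Our list consists of the laws $E_uQ^*_{\mu(u)}$ for $\mu\in\mathcal N$. Choose $\mu$ within $\eta$ of $\tilde M(A\,\cdot)$. Then $E_u|\mu(u)-M(P_{Au})|\le6\eta$. By (5) and the convexity of total variation,
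$$TV\big(P^*,E_uQ^*_{\mu(u)}\big)\le C\varepsilon+13B^{6k}\eta\le C\varepsilon.$$

*Step 4: selection.* Given a list of $N$ densities and $n$ samples, the minimum distance estimate of Yatracos has expected total variation error at most three times that of the best listed density, plus $C\sqrt{\log(2N)/n}$ [14, Ch. 6]. For our list and the stated $n$, this is at most $C\varepsilon$.

To remove the bound on the mean, use the first sample $Y_1$ as origin for the others. Since $E|Y_1-EX|\le\sqrt{d(L^2+1)}$, the translated mean has norm at most $B$ except with probability $\varepsilon$. The statement about discriminants follows from (1). ∎

## V. THE LOWER BOUNDS

In this section the classes are equally likely. We first show that the factor $L^2$ in the exponent is needed, and that polynomially many samples do not suffice even for fixed $L$. Random fields of high degree are also used for the lower bounds of [6].

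**Theorem 3:** Let $\varepsilon>0$, $d\ge d_0(\varepsilon)$ and $1\le L\le d^{1/10}$. For every procedure using $n\le\exp(cL^2\log^2d)$ noisy samples per class, there are $P_1,P_2\in\mathcal G_d(L)$ such that the Bayes error between $P_1^*$ and $P_2^*$ is at most $\varepsilon$, while the expected error of the procedure is at least $\frac12-\varepsilon$.

Proof: Put
$$\Lambda=L/\sqrt2,\qquad\rho=\Lambda/\sqrt{1+\Lambda^2},\qquad b=\lfloor\sqrt d\rfloor-1,\qquad r=\lfloor\tfrac1{20}\Lambda^2\log d\rfloor,\qquad D=\binom br.$$
For large $d$ we have $r^2\le b$, $\rho^{2r}\ge d^{-1/20}$ and $\log D\ge c'L^2\log^2d$ with an absolute $c'>0$. So we may assume $n\le\sqrt D$.

Draw $\theta\sim N(0,I_D/D)$. For $z\in R^b$ define
$$g_\theta(z)=\sum_{|S|=r}\theta_S\prod_{i\in S}z_i,\qquad h_\theta=O_\rho\tanh g_\theta.$$
Then $|h_\theta|\le1$ and $\|h_\theta-h_{\theta'}\|_2\le|\theta-\theta'|$. By (a), $h_\theta$ is $\Lambda$-Lipschitz. Let $P_\theta$ be the law of $b$ independent blocks $(\Lambda Z,h_\theta(Z))$, padded with zeros. Then $P_\theta\in\mathcal G_d(L)$. The two signal laws will be $P_\theta$ and $P_{-\theta}$.

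*The Bayes error.* Write a noisy block as $(\sqrt{1+\Lambda^2}\,V,\,y)$. Then $V$ is standard normal and has correlation $\rho$ with $Z$. Under the two classes the statistic $y\,g_\theta(V)$ has second moment at most $2|\theta|^2$ and means
$$\pm\rho^{2r}\alpha(\theta),\qquad\alpha(\theta)=E[g_\theta(Z)\tanh g_\theta(Z)].$$
By Chebyshev's inequality, the sign of its sum over the blocks has error at most $Cd^{-2/5}|\theta|^2/\alpha(\theta)^2$.

For fixed $z$, $g_\theta(z)$ is centered normal, with variance $v(z)$ say. We have $Ev(Z)=1$. For independent uniform $r$-sets $S,S'$,
$$Ev(Z)^2=E\,3^{|S\cap S'|}\le(1+2r/b)^r\le e^2.$$
The Paley–Zygmund inequality now gives $E\alpha(\theta)\ge c$. The function $\alpha$ is 2-Lipschitz. Hence, with probability tending to one, $\alpha(\theta)\ge c/2$ and $|\theta|\le2$. For these $\theta$ the Bayes error tends to zero.

*The error of the procedure.* A fixed rule which chooses $\omega_1$ with probability $f(y)$ has error $(1-\gamma(\theta,f))/2$, where
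$$\gamma(\theta,f)=\int f\,dP_\theta^*-\int f\,dP_{-\theta}^*.$$
Conditioning on the latent vectors shows that $KL(P_\theta^*\|P_{\theta'}^*)\le\frac b2\|h_\theta-h_{\theta'}\|_2^2$. By Pinsker's inequality, $\gamma$ is $\sqrt b$-Lipschitz in $\theta$. It is also odd in $\theta$, so $Ee^{t\gamma(\theta,f)}\le e^{t^2b/(2D)}$ for all $t$.

The same entropy bound with $\theta'=0$ shows that the $2n$ samples carry mutual information at most $nb$ about $\theta$. Let $\hat f$ be the trained rule. The Donsker–Varadhan inequality, used as in [15], gives
$$E\gamma(\theta,\hat f)\le\inf_{t>0}\Big(\frac{nb}t+\frac{tb}{2D}\Big)=b\sqrt{2n/D}\longrightarrow0.$$
The average error is therefore at least $\frac12-o(1)$. Since all but a vanishing fraction of the $\theta$ have small Bayes error, one of them has both required properties. ∎

We next show that some restriction on the strength of the signal is necessary in Theorem 1.

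**Theorem 4:** There is an absolute constant $L_0$ such that, for all large $d$, there are finitely dependent laws $P_1,P_2\in\mathcal G_d(L_0)$ with identical moments through order $cd$, for which the Bayes error between $P_1^*$ and $P_2^*$ is at most $e^{-cd}$. Here finite dependence means that nonadjacent disjoint sets of coordinates are independent, in a graph of absolutely bounded degree.

Proof: We use a standard bipartite expander [16]. It has $N$ left vertices, where $d/3\le N\le d/2$, and at most $N/2$ right vertices. Its degrees are bounded by an absolute constant $\Delta$. Every nonempty set of at most $cN$ left vertices has a right neighbor adjacent to exactly one of its members.

Identify $R^{2N}$ with $\mathbb C^N$ and set the remaining coordinates to zero. Let $\vartheta_1,\vartheta_2,\dots$ be independent and uniform on $[0,2\pi]$. Each is a Lipschitz function of a normal variable. For a constant $s\ge1$, define $X_v$ at each left vertex $v$ by
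$$X_v=s\exp\Big(i\sum_{j\sim v}\vartheta_j\Big)\ \text{ under }\omega_1,\qquad X_v=s\,e^{i\vartheta_v}\ \text{ under }\omega_2.$$
Both laws are finitely dependent and lie in $\mathcal G_d(Cs\Delta)$.

Under $\omega_1$, a nontrivial character in at most $cN$ of the phases has mean zero, because of the unique neighbor. So any $cN$ of the $X_v$ are independent and uniform on the circle, as they are under $\omega_2$. The moments therefore agree through that order.

Round each $\vartheta_j$ to a grid of mesh $1/(s\Delta)$. Under $\omega_1$ this moves each $X_v$ by at most 1, and produces a set $\mathcal C$ of at most $(8s\Delta)^{N/2}$ vectors. The noise in $\mathbb C^N$ has norm at most $2\sqrt N$ except with probability $e^{-cN}$. Outside that event, $Y$ lies within $3\sqrt N$ of $\mathcal C$.

Under $\omega_2$, for any fixed $x$,
$$\Pr(|Y-x|^2\le9N)\le e^{9N}\prod_vEe^{-|Y_v-x_v|^2}\le(C/s)^N.$$
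Hence $Y$ lies within $3\sqrt N$ of $\mathcal C$ with probability at most $(C\Delta/s)^{N/2}$. Choose $s$ to be a large constant. ∎

No rule which depends on the classes only through their moments of order at most $cd$ can have error below $\frac12$ both for this pair and for the pair with labels exchanged. The two noisy laws also cannot both satisfy the hypotheses of [6] with fixed constants, since their relative entropy would then be bounded. Yet Theorem 2 separates them with quasi-polynomially many samples. A sample far smaller than $2^d$ can thus carry reliable information which the low order moments lack.

We have not closed the gap between the powers 2 and 11 of the logarithm, and we give no efficient algorithm. We also do not know whether Theorem 2 extends to all laws satisfying a logarithmic Sobolev inequality.
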